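\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal A}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\ds}{\,\mathrm ds}

\title{A Short Proof of the Lazy-Training Error Estimate\\ for Neural Residual Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Hinterm\"uller and Ning on Neural Residual Iteration (NeRI). For a wide two-layer network and a strongly monotone Lipschitz operator equation, the theorem bounds the drift of the tangent kernel, the distance to the frozen-kernel flow, and the $H^1$-error. We integrate the dynamics in time and test them with a difference of residuals, so that the term containing the initial kernel has a sign and can be dropped. The resulting inequality compares the network both with the exact solution and with the frozen flow. The proof needs no Gronwall argument for these comparisons, no bound on the Hessian of the full network, and no sub-Gaussian maximal inequality. It also improves the rate in the width $m$ from $(\log m)/\sqrt m$ to $1/\sqrt m$, requires only sixth moments at initialization, and gives constants that are polynomial in the training time.
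\end{abstract}

\textbf{Keywords}: neural residual iteration, monotone operators, neural tangent kernel, lazy training, passivity

\section{Introduction}

Elliptic equations with convection or other non-potential terms need not arise from an energy, which places them outside the scope of neural solvers such as the deep Ritz method \cite{EYu}. Neural Residual Iteration (NeRI), due to Hinterm\"uller and Ning \cite{HN}, solves such an equation $\A(u)=f$ by moving the network parameters along the weak residual. Their main result \cite[Theorem~5.8]{HN} concerns two-layer networks of width $m$ on a fixed time interval. It states that the kernel drift and the distance to the frozen-kernel flow are $\OP((\log m)/\sqrt m)$, and it bounds the $H^1$-error by a remainder of this order, an optimization term, and an approximation term.

The proof in \cite{HN}, the only one known to us, passes through four lemmas and two intermediate theorems. Sub-Gaussian maximal inequalities control the network Hessian on a parameter ball. The Hessian controls the Jacobian, which in turn controls the kernel. One Gronwall estimate keeps the parameters in the ball, and a second compares the two flows.

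Lazy training has been studied mostly for the minimization of a loss. Jacot et al.\ \cite[Theorem~2]{JGH} show that the neural tangent kernel freezes when the time integral of the norm of the training direction is bounded in probability. Mei et al.\ \cite{MMM} treat the two-layer kernel as an average over slowly moving neurons, and Huang and Yau \cite{HY} differentiate the kernel along the flow. For the square loss, Chizat et al.\ \cite[Theorem~2.3]{COB} use positivity of the kernel to obtain bounds polynomial in time, which Boix-Adser\`a and Littwin \cite{BL} made sharp. These square-loss bounds rely on a residual norm that does not increase, a property that can fail for NeRI. Monotonicity has served as a substitute for a loss in neural temporal-difference learning \cite{CYLW} and in the infinite-width analysis of a related strong-form PDE solver \cite{CJS}.

In this work, we derive the full statement of \cite[Theorem~5.8]{HN} from two short lemmas about the accumulated residual
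\[
    \ell(t)=\int_0^t\|\A(u_s)-f\|_{H^1(\Omega)^*}\ds .
\]
The first is a comparison estimate for the time-integrated equation. Applied to the exact solution, it bounds $\ell$, and applied to the frozen flow, it bounds the distance between the flows. Its proof is the passivity argument of feedback theory \cite{Zames,DV}, used here for an integrator coupled to a monotone operator. The second lemma bounds the kernel drift by a multiple of $\ell/\sqrt m$, following the ideas of \cite{JGH,MMM,HY} recalled above. Our contribution is the observation that these two estimates close on each other. The variance of the initial network and the classical error bound for the frozen flow are computed as in \cite{HN}, and we include both arguments.

Section~\ref{sec:setting} fixes the notation and hypotheses. Section~\ref{sec:lazy} contains the two lemmas and the theorem, and Section~\ref{sec:conclusion} concludes.

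\section{Problem setting and frozen-kernel flow}
\label{sec:setting}

Fix a bounded domain $\Omega\subset\mathbb R^d$, put $V=H^1(\Omega)$, and let $f\in V^*$. We write $\langle\cdot,\cdot\rangle$ for the duality pairing, $(\cdot,\cdot)_V$ for the inner product, and $\mathcal R:V^*\to V$ for the Riesz map. The symbol $\|\cdot\|$ denotes the norm of $V$, the norm of $V^*$, or the induced operator norm, according to its argument.

\begin{assumption}\label{ass:operator}
The operator $\A:V\to V^*$ satisfies, for some $L,\gamma>0$ and all $y,\tilde y\in V$,
\[
    \|\A(y)-\A(\tilde y)\|\le L\|y-\tilde y\|,
    \qquad
    \langle\A(y)-\A(\tilde y),y-\tilde y\rangle\ge\gamma\|y-\tilde y\|^2 .
\]
\end{assumption}

By Zarantonello's theorem \cite[Theorem~25.B]{Zeidler}, an operator with these two properties maps a real Hilbert space bijectively onto its dual. Let $u^*$ be the solution of $\A(u^*)=f$. The two inequalities also give
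\begin{equation}\label{eq:cocoercive}
    \|\A(y)-\A(\tilde y)\|^2
    \le\kappa\,\langle\A(y)-\A(\tilde y),y-\tilde y\rangle,
    \qquad \kappa:=L^2/\gamma .
\end{equation}

A neuron with parameter $z=(a,w,b)\in\mathbb R^{d+2}$ is the function $\phi(z):x\mapsto a\,\sigma(w\cdot x+b)$. For $\theta=(z_1,\dots,z_m)$, the network and its tangent kernel $K_\theta:V^*\to V$ are
\begin{equation}\label{eq:network}
    u_\theta=\frac1{\sqrt m}\sum_{i=1}^m\phi(z_i),
    \qquad
    K_\theta=D_\theta u_\theta(D_\theta u_\theta)^*
    =\frac1m\sum_{i=1}^mD\phi(z_i)D\phi(z_i)^* .
\end{equation}
The bilinear form $\langle g,K_\theta h\rangle$ on $V^*$ is symmetric and positive semidefinite.

\begin{assumption}\label{ass:network}
We have $\sigma\in C_b^3(\mathbb R)$. The initial parameters $z_i(0)$ are independent copies of a random vector $z=(a,w,b)$ in which $a$ has mean zero and is independent of $(w,b)$. The moment $\mathbb E|z|^6$ is bounded uniformly in $m$.
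\end{assumption}

This is \cite[Assumption~5.5]{HN} with sub-Gaussian tails weakened to a sixth moment.

Put $\rho(z):=(1+|z|^2)^{1/2}$. Each partial derivative of $a\,\sigma(w\cdot x+b)$ in $z$ of order at most two is zero or has the form $a^jx^\alpha\sigma^{(k)}(w\cdot x+b)$, with $j\le1$ and $|\alpha|\le k\le2$. On $\Omega$, such a function and its $x$-gradient are bounded by a constant times $(1+|a|)(1+|w|)\le2\rho(z)^2$. Both are continuous in $z$, uniformly in $x\in\Omega$. Hence $\phi\in C^2(\mathbb R^{d+2};V)$, and there is a constant $c=c(\Omega,\sigma)\ge2$ with
\begin{equation}\label{eq:neuron}
    \|\phi(z)\|,\ \|D\phi(z)\|,\ \|D^2\phi(z)\|\ \le\ c\,\rho(z)^2 .
\end{equation}

We abbreviate $u_t:=u_{\theta_t}$, $K_t:=K_{\theta_t}$, and $r_t:=\A(u_t)-f$. The NeRI flow is $\dot\theta_t=-(D_\theta u_{\theta_t})^*r_t$, so that
\begin{equation}\label{eq:flow}
    \dot z_i=-\frac1{\sqrt m}D\phi(z_i)^*r_t,
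    \qquad
    \dot u_t=-K_tr_t .
\end{equation}
Its vector field is locally Lipschitz, so the solution is unique and continues as long as the parameters stay bounded. The frozen-kernel flow
\begin{equation}\label{eq:frozen}
    \dot v_t=-K_0\bigl(\A(v_t)-f\bigr),\qquad v_0=u_0,
\end{equation}
has a globally Lipschitz vector field and exists for all $t\ge0$.

The error bound is stated in the following notation from \cite{HN}:
\[
    X_m:=\operatorname{Ran}K_0,\qquad S_m:=u_0+X_m,\qquad B_m:=K_0\mathcal R^{-1}.
\]
The operator $B_m$ is self-adjoint, positive semidefinite, and of finite rank. Let $0<\gamma_{K,m}\le M_{K,m}$ be lower and upper bounds for its nonzero eigenvalues, and let $B_m^\dagger$ be its pseudoinverse. With $\|e\|_{B_m^\dagger}^2:=(B_m^\dagger e,e)_V$, we have
\begin{equation}\label{eq:norms}
    \gamma_{K,m}\|e\|_{B_m^\dagger}^2\le\|e\|^2\le M_{K,m}\|e\|_{B_m^\dagger}^2,
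    \qquad e\in X_m .
\end{equation}
Zarantonello's theorem on $X_m$ provides a unique Galerkin solution $u_{S_m}^*\in S_m$ of
\begin{equation}\label{eq:galerkin}
    \langle\A(u_{S_m}^*)-f,e\rangle=0,\qquad e\in X_m .
\end{equation}

\section{Lazy training and error analysis}
\label{sec:lazy}

Both lemmas of this section are deterministic. Randomness enters only through two expectations in the proof of the theorem.

\subsection{An architecture-independent comparison estimate}

We begin with two curves that solve the integrated frozen equation with different forcing terms.

\begin{lemma}\label{lem:comparison}
Let Assumption~\ref{ass:operator} hold. For continuous curves $y,\tilde y:[0,t]\to V$, put
\[
    g_s:=\A(y_s)-\A(\tilde y_s),
    \qquad
    q_s:=y_s-\tilde y_s+K_0\int_0^sg_\tau\,\mathrm d\tau .
\]
Then
\[
    \int_0^t\|g_s\|\ds\le\kappa t\max_{0\le s\le t}\|q_s\| .
\]
\end{lemma}

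\begin{proof}
Let $h_s:=\int_0^sg_\tau\,\mathrm d\tau$. Since $K_0$ is symmetric and positive semidefinite,
\[
    \int_0^t\langle g_s,K_0h_s\rangle\ds=\tfrac12\langle h_t,K_0h_t\rangle\ge0 .
\]
The Cauchy--Schwarz inequality, \eqref{eq:cocoercive}, and this sign give, in that order,
\[
    \Bigl(\int_0^t\|g_s\|\ds\Bigr)^2
    \le t\int_0^t\|g_s\|^2\ds
    \le\kappa t\int_0^t\langle g_s,y_s-\tilde y_s\rangle\ds
    \le\kappa t\int_0^t\langle g_s,q_s\rangle\ds .
\]
The last integral is at most $\max_s\|q_s\|\int_0^t\|g_s\|\ds$, and the claim follows.
\end{proof}

\subsection{Two-layer networks in \texorpdfstring{$H^1(\Omega)$}{H1(Omega)}}

Write $\rho_i(t):=\rho(z_i(t))$, and define
\[
    \ell(t):=\int_0^t\|r_s\|\ds,
    \qquad
    Q:=\frac1m\sum_{i=1}^m\bigl(2c\,\rho_i(0)\bigr)^6 .
\]
Then $Q\ge1$, and $\|K_0\|\le Q$ by \eqref{eq:network} and \eqref{eq:neuron}. The next lemma bounds the kernel drift by the accumulated residual.

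\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{ass:operator} and~\ref{ass:network} hold. If the NeRI flow exists on $[0,t]$ and $Q\ell(t)\le m^{1/4}$, then, for all $s\in[0,t]$ and all $i$,
\[
    \rho_i(s)\le2\rho_i(0),
    \qquad
    \|K_s-K_0\|\le\frac{Q\,\ell(s)}{\sqrt m} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:flow} and \eqref{eq:neuron}, we have $|\dot\rho_i|\le|\dot z_i|\le c\rho_i^2\|r_s\|/\sqrt m$. Dividing by $\rho_i^2$ and integrating gives
\[
    \frac1{\rho_i(0)}-\frac1{\rho_i(s)}
    \le\frac{c\,\ell(s)}{\sqrt m}
    \le\frac{c}{m^{1/4}Q}
    \le\frac1{2\rho_i(0)},
\]
because $2c\rho_i(0)\le(mQ)^{1/6}\le m^{1/4}Q$. This is the first claim. Differentiating the average in \eqref{eq:network} and using $2c^3\le c^6$, we now obtain
\[
    \|\dot K_s\|
    \le\frac2m\sum_{i=1}^m\|D^2\phi(z_i)\|\,\|D\phi(z_i)\|\,|\dot z_i|
    \le\frac{\|r_s\|}{\sqrt m}\cdot\frac{2c^3}m\sum_{i=1}^m\rho_i(s)^6
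    \le\frac{Q\|r_s\|}{\sqrt m}.
\]
Integration proves the second claim.
\end{proof}

We can now prove the main result. As usual, $Z_m=\OP(\alpha_m)$ means that $Z_m/\alpha_m$ is bounded in probability as $m\to\infty$. A supremum over $[0,T]$ is read as $+\infty$ if the flow does not exist on that interval.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:operator} and~\ref{ass:network} hold, and fix $T>0$. The NeRI flow exists on $[0,T]$ with probability tending to one, and
\begin{equation}\label{eq:lazy}
    \sup_{0\le t\le T}\|K_t-K_0\|_{\mathcal L(V^*,V)}=\OP(m^{-1/2}),
    \qquad
    \sup_{0\le t\le T}\|u_t-v_t\|_{H^1}=\OP(m^{-1/2}).
\end{equation}
Moreover, with a remainder that does not depend on $t\in[0,T]$,
\begin{equation}\label{eq:error}
\begin{split}
    \|u_t-u^*\|_{H^1}
    \le{}&\sqrt{M_{K,m}}\,e^{-\gamma\gamma_{K,m}t}\|u_0-u_{S_m}^*\|_{B_m^\dagger}\\
    &+\frac L\gamma\inf_{y\in S_m}\|y-u^*\|_{H^1}+\OP(m^{-1/2}).
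\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Set $R:=\kappa T(1+\|u_0-u^*\|)$. The initial neurons are independent and have mean zero in $V$, so $\mathbb E\|u_0\|^2=\mathbb E\|\phi(z)\|^2\le c^2\,\mathbb E\rho(z)^4$. Also $\mathbb EQ=(2c)^6\,\mathbb E\rho(z)^6$. By Markov's inequality, $Q$ and $R$ are $\OP(1)$. The event
\begin{equation}\label{eq:event}
    QR\le m^{1/4}
\end{equation}
therefore has probability tending to one, and we work on it from now on.

\emph{Lazy training.}
Put $p_t:=\int_0^t(K_0-K_s)r_s\ds$. Integrating \eqref{eq:flow} and \eqref{eq:frozen}, we find
\begin{align}
    u_t-u^*+K_0\int_0^t\bigl(\A(u_s)-\A(u^*)\bigr)\ds&=p_t+u_0-u^*,
    \label{eq:versus-exact}\\
    u_t-v_t+K_0\int_0^t\bigl(\A(u_s)-\A(v_s)\bigr)\ds&=p_t .
    \label{eq:versus-frozen}
\end{align}
Let $t\le T$ be any time in the interval of existence with $\ell(t)\le R$. Lemma~\ref{lem:drift}, \eqref{eq:event}, and $Q\ge1$ give
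\begin{equation}\label{eq:defect}
    \max_{0\le s\le t}\|p_s\|
    \le\frac Q{\sqrt m}\int_0^t\ell(s)\dot\ell(s)\ds
    \le\frac{QR^2}{2\sqrt m}\le\frac12 .
\end{equation}
Lemma~\ref{lem:comparison}, applied to \eqref{eq:versus-exact}, then yields
\[
    \ell(t)\le\kappa T\bigl(\tfrac12+\|u_0-u^*\|\bigr)<R .
\]
Thus $\ell$ cannot take the value $R$ up to time $T$. Being continuous with $\ell(0)=0$, it stays below $R$. By Lemma~\ref{lem:drift} the parameters stay bounded, so the flow exists on $[0,T]$ and \eqref{eq:defect} holds with $t=T$.

Next apply Lemma~\ref{lem:comparison} to \eqref{eq:versus-frozen}. It shows that the integral there has norm at most $\kappa T\max_{s\le T}\|p_s\|$. Together with $\|K_0\|\le Q$, \eqref{eq:defect}, and Lemma~\ref{lem:drift}, this gives
\begin{equation}\label{eq:explicit}
    \|K_t-K_0\|\le\frac{QR}{\sqrt m},
    \qquad
    \|u_t-v_t\|\le(1+\kappa TQ)\frac{QR^2}{2\sqrt m},
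    \qquad 0\le t\le T,
\end{equation}
which proves \eqref{eq:lazy}.

\emph{Error decomposition.}
The difference $e_t:=v_t-u_{S_m}^*$ stays in $X_m$, and $B_m^\dagger B_m$ is the orthogonal projection onto $X_m$. Using $K_0=B_m\mathcal R$, then \eqref{eq:galerkin}, and then monotonicity with \eqref{eq:norms}, we get
\[
    \frac12\frac{\mathrm d}{\mathrm dt}\|e_t\|_{B_m^\dagger}^2
    =-\langle\A(v_t)-f,e_t\rangle
    =-\langle\A(v_t)-\A(u_{S_m}^*),e_t\rangle
    \le-\gamma\gamma_{K,m}\|e_t\|_{B_m^\dagger}^2 .
\]
Integrating and using \eqref{eq:norms} again, we see that $\|v_t-u_{S_m}^*\|$ is at most the first term on the right of \eqref{eq:error}. For the second term we use C\'ea's argument \cite{Cea}. If $y\in S_m$, then $y-u_{S_m}^*\in X_m$, so monotonicity and \eqref{eq:galerkin} give
\[
    \gamma\|u_{S_m}^*-u^*\|^2
    \le\langle\A(u_{S_m}^*)-\A(u^*),y-u^*\rangle
    \le L\|u_{S_m}^*-u^*\|\,\|y-u^*\| .
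\]
Hence $\|u_{S_m}^*-u^*\|\le(L/\gamma)\inf_{y\in S_m}\|y-u^*\|$. Adding these two bounds to the bound on $\|u_t-v_t\|$ in \eqref{eq:explicit} proves \eqref{eq:error}.
\end{proof}

Theorem~\ref{thm:main} contains all three assertions of \cite[Theorem~5.8]{HN}, under a weaker hypothesis and without the factor $\log m$. Since \eqref{eq:event} implies \eqref{eq:explicit} for every $m$ and $T$, the horizon may also grow with the width. For $1\le T_m=o(m^{1/4})$, the two suprema in \eqref{eq:lazy}, taken over $[0,T_m]$, are $\OP(T_m/\sqrt m)$ and $\OP(T_m^3/\sqrt m)$, respectively. Both tend to zero in probability when $T_m=o(m^{1/6})$.

\section{Conclusion}
\label{sec:conclusion}

We have obtained the two-layer error estimate for NeRI from two elementary lemmas and a continuity argument. Lemma~\ref{lem:comparison} takes the place of both the residual growth estimate and the trajectory comparison in \cite{HN}, and so removes their exponential constants. Lemma~\ref{lem:drift} takes the place of the chain from maximal inequalities through the Hessian and the Jacobian to the kernel, and so removes the logarithm. The intermediate results of \cite{HN} on abstract parameterizations with a small Hessian are not needed.

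We have not optimized the powers of $T$. Deducing convergence to $u^*$ from \eqref{eq:error} as width and time grow together would require control of its first two terms, which we do not address.

\end{document}
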